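# Finding Nash Equilibria of Convex Games with a Uniformly Invertible Jacobian is UEOPL-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order methods for differentiable games, such as double Follow-the-Ridge (double-FTR), are analyzed under the assumption that the Jacobian of the game is invertible. We determine how hard it is to find an equilibrium when this assumption holds uniformly. We consider smooth, coercive, general-sum games that are strongly convex in each player's own action, with all bounds and the accuracy written in binary. If the Jacobian has a bounded inverse everywhere, the equilibrium is unique, and double-FTR finds it in pseudo-polynomial time. We prove that computing it is complete for the promise version of the class UEOPL, already when each player controls two real numbers. The associated total problem, which also accepts evidence against global invertibility, is UEOPL-complete. If the only accepted evidence against invertibility is a nearly singular Jacobian at one point, the problem is CLS-complete instead. Our main tool is an efficiently computable diffeomorphism of the plane whose zero reveals the end of an exponentially long verifiable line.

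## 1 Introduction

Two basic existence principles of continuous mathematics have an exact computational price. Finding a Brouwer fixed point is PPAD-complete (Papadimitriou, 1994; Chen & Deng, 2009). Finding a point where gradient descent stops is complete for CLS = PPAD ∩ PLS (Fearnley et al., 2023). Both statements already hold in the plane, at exponentially small accuracy.

Algorithms for differentiable games often rest on a third principle, the inverse function theorem. Gradient descent-ascent can be repelled by a Nash equilibrium, and a common remedy is to multiply the gradients by the transposed Jacobian. Bao & Zhang (2023) use this idea in double-FTR. They show that its strictly stable fixed points are exactly the differential Nash equilibria of a general-sum game, provided that the players' Hessians are invertible and the Jacobian is invertible at every fixed point.

That guarantee is local, but a uniform version of the assumption makes it global. If the Jacobian has a bounded inverse everywhere, the gradient field is a diffeomorphism, and double-FTR has no spurious fixed points or cycles to fall into. This raises the question of how much of the difficulty of finding an equilibrium the assumption removes.

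We answer this question for smooth, coercive games that are strongly convex in each player's action, with numerical parameters given in binary. The problem is complete for **UEOPL**, the class of problems solved by following a unique line of increasing potential (Fearnley et al., 2020). This class contains P-matrix linear complementarity, unique sink orientations and simple stochastic games. The complete problems for it that we know of are line-following problems and one discrete problem introduced together with the class. Our result gives it a classical counterpart: Hadamard's global inverse function theorem is to UEOPL what Brouwer's theorem is to PPAD.

Section 2 sets up the games and the complexity classes. Section 3 states the results and explains the main construction. Sections 4 and 5 discuss neighbouring problems and earlier work. The main proofs are in Appendix A.

## 2 Background

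### 2.1 Regular two-player games

Player 1 minimizes $f(x,y)$ over $x\in\mathbb R^n$, and player 2 maximizes $g(x,y)$ over $y\in\mathbb R^m$. Both functions are $C^2$. Write $z=(x,y)$, $d=n+m$, and

$$\omega(z)=(\nabla_x f,\,-\nabla_y g),\qquad J(z)=D\omega(z).$$

Vector norms are Euclidean and matrix norms are spectral. One parameter $K\ge2$ bounds all constants.

**Assumption 1.** For all $z,z'$:

1. $\nabla^2_{xx}f\succeq I/K$ and $-\nabla^2_{yy}g\succeq I/K$.
2. $|\omega(0)|\le K$, $\|J(z)\|\le K$ and $\|J(z)-J(z')\|\le K|z-z'|$.
3. $\langle\omega(z),z\rangle\ge|z|^2/K$ whenever $|z|\ge K$.

By the first condition, the zeros of $\omega$ are exactly the Nash equilibria, and each is a differential Nash equilibrium. At any point $z$, a player can gain at most $K|\omega(z)|^2/2$ by deviating. The third condition guarantees that an equilibrium exists.

**Assumption 2.** For all $z$, $\sigma_{\min}(J(z))\ge1/K$.

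**Definition 2.1.** A game is *$K$-regular* if it satisfies both assumptions.

Hadamard's theorem says that a $C^1$ map of $\mathbb R^d$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism (Hadamard, 1906; Ortega & Rheinboldt, 1970, §5.3). A $K$-regular game therefore has exactly one equilibrium, and

$$|\omega(z)-\omega(z')|\ge|z-z'|/K. \tag{1}$$

**Discussion on Assumption 2.** Bao & Zhang (2023) require invertibility only at the fixed points of their algorithm. Regular games satisfy their assumptions, so our hardness result for regular games applies to their setting. Our membership result in UEOPL uses the stronger, uniform condition.

### 2.2 Double-FTR on regular games

With equal learning rates, double-FTR is

$$z_{t+1}=z_t-\gamma PJ^\top\omega,\qquad P=\operatorname{diag}\big(\nabla^2_{xx}f,\,-\nabla^2_{yy}g\big)^{-1},$$

with everything evaluated at $z_t$. The standard analysis of Hamiltonian gradient descent (Polyak, 1963; Abernethy et al., 2021) carries over.

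**Proposition 1.** *In a $K$-regular game, fix any $z_0$ and let $\gamma=K^{-8}/\max\{1,|\omega(z_0)|\}$. Then*

$$|\omega(z_t)|\le\big(1-\gamma K^{-3}/2\big)^t\,|\omega(z_0)|.$$

The number of steps is polynomial in $K$. The question is whether some algorithm runs in time polynomial in $\log K$, as the ellipsoid method does for convex minimization.

### 2.3 Total search problems

**Definition 2.2** (Unique-EOPL; Fearnley et al., 2020). The input consists of circuits $\mathsf S,\mathsf P:\{0,1\}^\ell\to\{0,1\}^\ell$ and $\mathsf V:\{0,1\}^\ell\to\{0,\dots,2^k-1\}$, with $\mathsf P(0)=0\ne\mathsf S(0)$ and $\mathsf V(0)=0$. The task is to find one of the following.

- **(U0)** A string $u$ with $\mathsf P(\mathsf S(u))\ne u$.
- **(U1)** A string $u$ with $\mathsf S(u)\ne u$, $\mathsf P(\mathsf S(u))=u$ and $\mathsf V(\mathsf S(u))\le\mathsf V(u)$.
- **(U2)** A string $u\ne0$ with $\mathsf S(\mathsf P(u))\ne u$.
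- **(U3)** Strings $u\ne u'$, neither fixed by $\mathsf S$, with $\mathsf V(u)=\mathsf V(u')$ or $\mathsf V(u)<\mathsf V(u')<\mathsf V(\mathsf S(u))$.

Type (U0) is the end of a line. The other types, called violations, show that the instance is not a single line of increasing potential. UEOPL consists of the search problems that reduce to Unique-EOPL in polynomial time. PromiseUEOPL is defined in the same way from instances promised to have no violations.

Deleting (U3) gives End-of-Potential-Line, which is CLS-complete (Göös et al., 2022a). Thus UEOPL ⊆ CLS = PPAD ∩ PLS.

## 3 The complexity of regular games

### 3.1 Completeness results

An *input* consists of $n$, $m$, a power of two $K\ge64d$ written in binary, and two Boolean circuits. Put $h=K^{-7}$. For each point $z$ of the grid $h\mathbb Z^d\cap[-K^3,K^3]^d$, the circuits return a vector $\tilde\omega(z)$ and a matrix $\tilde J(z)$ in fixed-point notation. The input *represents* a game if these values are within $h^2$ of $\omega(z)$ and $J(z)$.

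We consider four kinds of output, each consisting of one or two grid points.

- **(E)** An approximate equilibrium: $|\tilde\omega(z)|\le1/K$.
- **(V0)** A failure of smoothness or coercivity, meaning a failure of one of
$$|\tilde\omega(0)|\le2K,\qquad\|\tilde J(z)\|\le2K,\qquad\|\tilde J(z)-\tilde J(z')\|\le2K|z-z'|,$$
$$|\tilde\omega(z')-\tilde\omega(z)-\tilde J(z)(z'-z)|\le2K|z-z'|^2,\qquad\langle\tilde\omega(z),z\rangle\ge\frac{|z|^2}{2K}\ \text{ if }|z|\ge K.$$
- **(V1)** A failure of local invertibility: $\sigma_{\min}(\tilde J(z))<1/(2K)$.
- **(V2)** A failure of global invertibility: $|\tilde\omega(z)-\tilde\omega(z')|<|z-z'|/(2K)$.

We call the last three *certificates*. Values within $h^2$ of those of a $K$-regular game never form a certificate. This follows from the assumptions and (1), because distinct grid points are at least $h$ apart and the factors of 2 absorb the errors.

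**Definition 3.1.** *Invertible-Nash* asks for an output of type (E), (V0), (V1) or (V2). *Locally-Invertible-Nash* asks for one of type (E), (V0) or (V1).

**Theorem 1.** *Invertible-Nash is UEOPL-complete. Finding an output of type (E), under the promise that the input represents a $K$-regular game, is PromiseUEOPL-complete. Both hardness statements hold for $n=m=2$.*

The hard games have $\nabla^2_{xx}f=-\nabla^2_{yy}g=I$. Their parameter $K$ is exponentially large, as Proposition 1 leads one to expect.

By Hadamard's theorem, uniform local invertibility and (1) are equivalent promises. Their failures are not equally easy to exhibit.

**Theorem 2.** *Locally-Invertible-Nash is CLS-complete. It is hard already for $n=m=2$ and for inputs that represent games satisfying Assumption 1.*

There is an oracle relative to which End-of-Potential-Line is not in UEOPL (Göös et al., 2022b). Our reductions use the circuits as black boxes, so the two problems of Definition 3.1 have different complexity relative to that oracle.

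### 3.2 Hiding a line in a diffeomorphism

Let $T=2^k$ and $M=2^\ell$. A *line* is a sequence of labels $v_0,\dots,v_T\in\{1,\dots,M\}$. An algorithm is given $v_0$ and may ask two kinds of question:

- It may ask whether $v_t=v$, for any $t$ and $v$.
- Once it knows $v_t$, it may ask for $v_{t+1}$.

**Theorem 3.** *For every line there is a $C^2$ diffeomorphism $F$ of $\mathbb R^2$ with the following properties.*

1. *$F$ is the identity outside $[-4,4]^2$.*
2. *$\|DF\|$, $\|(DF)^{-1}\|$ and $\|D^2F\|$ are at most $2^{O((k+\ell)^3)}$ everywhere, with an absolute implied constant.*
3. *If $|F(y)|\le1$, then $v_T$ is the integer nearest to $16^kMy_1$.*
4. *One deterministic algorithm, the same for all lines, computes $F(y)$ to within $2^{-b}$ at any rational $y$. It asks at most $2k+1$ questions, and its running time is polynomial in $k$, $\ell$, $b$ and the length of $y$.*

The usual embeddings of a line change a background map only inside a tube around the line. A bijection of that kind must send the tube onto itself, which calls for knowledge of distant parts of the line. We use a recursion instead.

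Suppose that $A$ handles the first half of the line and $B$ the second. The map $A$ blows up a tiny square, whose position spells the middle label, into a large square. Shrink $B$ so that it acts only inside the large square, and compose the two maps. If the input lies in the tiny square, then $A$ is affine there, and the input has disclosed the label needed to evaluate $B$. Otherwise $B$ does nothing. Either way, one recursive call suffices.

This alone fails, because the magnification is squared at every level. We therefore insert, between $A$ and $B$, a vertical push along a thin strip whose position spells the final label. It slides a square from outside the support of $A$ into the tiny square of $B$. The points that it drags along need not have disclosed the middle label. They have disclosed the final one, and we arrange that on this strip $B$ depends on nothing else.

**Corollary 1.** *If sub-exponentially secure indistinguishability obfuscation and injective one-way functions exist, then no randomized polynomial-time algorithm finds an output of type (E) for all inputs representing $K$-regular games with $n=m=2$.*

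*Proof.* Under these assumptions, Bitansky et al. (2015) show that Sink-of-Verifiable-Line is hard. In that problem, circuits answer both kinds of question for some line, and the task is to find its last label. Repeat the last label until $T$ is a power of two. Then apply Theorem 3 and the conversion to a game in Appendix A.3. ∎

### 3.3 Other classes of games

The membership proofs use only the vector field $\omega$. They therefore cover any number of players, and square systems of equations with the same bounds.

**Remark 1 (Zero-sum games).** With $F$ from Theorem 3, let $f(x,y)=g(x,y)=\langle y,F(x)\rangle$. The Hessian has determinant $(\det DF(x))^2\ne0$ everywhere. The only critical point is $(F^{-1}(0),0)$, and it is a Nash equilibrium, although not a differential one. Any point with $|\nabla_yf|\le1$ reveals $v_T$. So promise hardness also holds for nonconvex-linear zero-sum games with a nowhere singular Hessian.

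**Remark 2 (Scalar actions).** Suppose that $m=1$ and that $\omega$ can be evaluated anywhere to any precision. Under Assumption 1, the best response $x(y)$ is found by convex minimization. The last coordinate of $\omega(x(y),y)$ is Lipschitz in $y$ and has the sign of $y$ for $|y|\ge K$, so bisection finds an equilibrium. Two coordinates per player is thus the first case where hardness can occur.

## 4 Connection with other problems

Fearnley et al. (2020) introduced UEOPL and proved that One-Permutation Discrete Contraction is complete for it. That problem concerns direction functions on a high-dimensional grid, with a uniqueness condition on a nested family of slices. Theorem 1 needs only a bound on the inverse Jacobian, and holds in fixed dimension.

Our recursion is inspired by Bennett's (1989) reversible pebbling strategy: compute a midpoint, continue to the end, and then erase the midpoint. Abbott et al. (2004), Bitansky et al. (2015) and Hubáček & Yogev (2017) used this strategy to make lines reversible, and the last paper embeds the result in continuous local search. What is new here is that the whole map is a diffeomorphism, so that every target value has exactly one preimage.

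For membership we follow the Newton path $\omega(z)=(1-t)\omega(0)$, a classical device (Ortega & Rheinboldt, 1970; Smale, 1976). The work lies in giving each point of the path a unique finite name. We turn a map into a game by letting one player imitate the other, as in McLennan & Tourky (2006).

## 5 Related work

Mazumdar et al. (2019) designed dynamics for zero-sum games whose stable critical points are local Nash equilibria. Wang et al. (2020) introduced Follow-the-Ridge for sequential games, and Bao & Zhang (2023) adapted it to simultaneous general-sum games. Abernethy et al. (2021) obtained global rates for Hamiltonian gradient descent from lower bounds on the singular values of the Jacobian. These papers analyze particular algorithms, whereas we classify the underlying problem.

Daskalakis et al. (2021) proved PPAD-completeness for min-max optimization with coupled constraints. Kalavasis et al. (2026) proved CLS-hardness in two dimensions with product constraints. A recent preprint (arXiv:2612.13114) studies the complexity of computing a unique Nash equilibrium. Uniqueness constrains only the solutions, while our promise constrains the gradient field everywhere. In computable analysis, Ko (1991, Chapter 4) relates the inversion of one-to-one real functions to discrete one-way functions.

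## 6 Conclusion

For smooth, coercive games that are strongly convex in each player's action, a uniformly invertible Jacobian places equilibrium computation exactly at UEOPL. Double-FTR solves these games in time polynomial in their bounds. An algorithm polynomial in the logarithm of the bounds, even with two coordinates per player, would solve every problem in PromiseUEOPL. We leave open whether membership in UEOPL survives when invertibility is assumed only at the fixed points of double-FTR.

## A Deferred proofs

### A.1 Proof of Proposition 1

The eigenvalues of $P$ lie in $[K^{-1},K]$, so those of the symmetric matrix $JPJ^\top$ lie in $[K^{-3},K^3]$. Let $r_t=|\omega(z_t)|$. The step has length at most $\gamma K^2r_t$. Since $\gamma\le K^{-3}$, Taylor's formula gives

$$r_{t+1}\le(1-\gamma K^{-3})\,r_t+\tfrac12\gamma^2K^5r_t^2 .$$

If $r_t\le r_0$, then $\gamma K^5r_t\le K^{-3}$, and so $r_{t+1}\le(1-\gamma K^{-3}/2)r_t$. The claim follows by induction. ∎

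### A.2 Proof of Theorem 3

**Fixed ingredients.** Fix $C^2$ piecewise polynomial functions on $\mathbb R$, with rational data, as follows.

- $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and $0\le\theta'\le2$. For example, take $6u^5-15u^4+10u^3$ on $[0,1]$.
- $\chi(u)=\theta(2-|u|)$. This equals 1 on $[-1,1]$ and 0 outside $(-2,2)$.
- $\varphi'>0$, $\varphi$ is the identity outside $[1/16,4]$, and $\varphi(u)=u-15/8$ for $|u-2|\le1/32$.
- $\psi'>0$, $\psi$ is the identity outside $[-4,4]$, and $\psi(u)=16u$ for $|u|\le1/8$.

Let $Q=[-2,2]^2$. Define a map $X$ in two steps. First replace $z_1$ by $z_1+\chi(z_2/2)(\psi(z_1)-z_1)$. Then do the same with the coordinates exchanged. Each step changes one coordinate and has positive derivative in that coordinate. So $X$ is a diffeomorphism. It is the identity outside $[-4,4]^2$, and $X(z)=16z$ on $Q/16$.

For a map $G$, write $G^{[\lambda]}(z)=G(\lambda z)/\lambda$.

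**Squares and strips.** Put $r=k+\ell+1$. For $0\le j\le k$ and a label $v$, define

$$p_j(v)=\frac{v}{16^jM},\qquad c_j(v)=(p_j(v),2),\qquad\delta_j=16^{-j-r},\qquad\rho_j=\frac{1}{4M\cdot32^{j}},$$

$$C_j(v)=c_j(v)+\delta_jQ,\qquad H_j(v)=\{z:|z_1-p_j(v)|\le\rho_j,\ z_2\ge1\}.$$

Since $2\delta_j\le\rho_j$, we have $C_j(v)\subset H_j(v)$. For fixed $j$, the half-strips $H_j(v)$ are pairwise disjoint.

**Maps that depend on one label.** We first define diffeomorphisms $U_j^v$, equal to the identity outside $[-4,4]^2$, such that

$$U_j^v(z)=\frac{z-c_j(v)}{\delta_j}\quad\text{on }C_j(v). \tag{2}$$

Let $Y(z)=z-\frac1{16}\theta(4-|z_1|)\,\theta(4-|z_2|)\,c_0(v)$. It differs from the identity by a map with Lipschitz constant below $1/2$, so it is a diffeomorphism. Its sixteenth iterate translates $C_0(v)$ onto $16^{-r}Q$. Hence $U_0^v=X^r\circ Y^{16}$ satisfies (2).

For $j<k$, define the vertical push

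$$W_j^v(z)=\Big(z_1,\ z_2+\chi\Big(\frac{z_1-p_{j+1}(v)}{\rho_{j+1}}\Big)\big(\varphi(z_2)-z_2\big)\Big).$$

This is a diffeomorphism, and it is the identity outside $[-4,4]^2$. It is also the identity outside

$$Z_j(v):=H_j(v)/16=\{z:|z_1-p_{j+1}(v)|\le2\rho_{j+1},\ z_2\ge1/16\},$$

so it maps $Z_j(v)$ onto itself. Since $2\delta_{j+1}\le\rho_{j+1}\le1/32$, it translates $C_{j+1}(v)$ by $(0,-15/8)$, onto $C_j(v)/16$. Therefore

$$U_{j+1}^v=X\circ(U_j^v)^{[16]}\circ W_j^v$$

satisfies (2).

**Maps that depend on the line.** For each dyadic interval $[a,a+2^j]\subset[0,T]$, we define a diffeomorphism $E_{a,j}$. Start with $E_{a,0}=U_0^{v_{a+1}}$. For the recursive step, write $u=v_{a+2^j}$ for the middle label and $v=v_{a+2^{j+1}}$ for the final label. Set

$$E_{a,j+1}=X\circ B\circ W\circ A,\qquad A=E_{a,j}^{[4]},\quad W=W_j^v,\quad B=E_{a+2^j,j}^{[16]}.$$

Finally, let $F=E_{0,k}$.

By induction, every $E_{a,j}$ is the identity outside $[-4,4]^2$, which proves property 1. In particular, $A$ is the identity outside $(-1,1)^2$, and $B$ is the identity outside $(-1/4,1/4)^2$.

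The key invariant is

$$E_{a,j}=U_j^{e}\quad\text{on }H_j(e),\qquad\text{where }e=v_{a+2^j}. \tag{3}$$

It holds for $j=0$. Assume it at level $j$. Then $B=(U_j^v)^{[16]}$ on $Z_j(v)$. A point $z\in H_{j+1}(v)$ has $z_2\ge1$, so $A(z)=z$. It also lies in $Z_j(v)$, which $W$ preserves. Hence $E_{a,j+1}(z)=U_{j+1}^v(z)$, which proves (3).

By (2) and (3), the bijection $F$ maps $C_k(v_T)$ onto $Q$. So $|F(y)|\le1$ implies $y\in C_k(v_T)$, and then $|16^kMy_1-v_T|\le1/4$. This is property 3.

**Only one half is needed at each point.** By (2) and (3), $A$ maps $C_j(u)/4$ affinely onto $[-1/2,1/2]^2$. Since $A$ is a bijection, every $z$ falls into one of two cases.

- *Case I:* $4z\in C_j(u)$. Then $A(z)=(4z-c_j(u))/(4\delta_j)$.
- *Case II:* $4z\notin C_j(u)$. Then $A(z)\notin[-1/2,1/2]^2$.

Moreover, for every $w\notin[-1/4,1/4]^2$,

$$B(W(w))=\begin{cases}(U_j^v)^{[16]}(W(w))&\text{if }w\in Z_j(v),\\ w&\text{otherwise.}\end{cases} \tag{4}$$

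So $A$ is explicit in Case I, and $B\circ W$ is explicit in Case II.

**Derivative bounds.** For a diffeomorphism $G$, let

$$\kappa(G,z)=\max\{\|DG(z)\|,\ \|DG(z)^{-1}\|,\ \|D^2G(z)\|^{1/2}\},\qquad\kappa(G)=\sup_z\kappa(G,z).$$

These numbers are at least 1. The chain rule gives

$$\kappa(G\circ G',z)\le2\,\kappa(G,G'(z))\,\kappa(G',z).$$

Also, $\kappa(G^{[\lambda]})\le4\kappa(G)$ for $1\le\lambda\le16$.

Put $s=k+\ell$. Then $\kappa(X)=O(1)$, while $\kappa(W_j^v)$, $\kappa(U_0^v)$ and $1/\delta_j$ are $2^{O(s)}$. The recursion for $U_j^v$ gives $\kappa(U_j^v)\le2^{O(s^2)}$.

Let $\kappa_j=\max_a\kappa(E_{a,j})$. Two $C^2$ maps that agree on a closed square or half-strip have the same first and second derivatives there. So we may differentiate the formula in Case I and the formula (4). At each point, only one of $A$ and $B$ contributes a factor $4\kappa_j$, and all other factors are $2^{O(s^2)}$. Hence $\kappa_{j+1}\le2^{O(s^2)}\kappa_j$, and $\kappa_k\le2^{O(s^3)}$. This is property 2.

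**Evaluation.** We evaluate $E_{a,j}$ at a rational point, given $v_a$. At level 0, ask for $v_{a+1}$ and evaluate $U_0^{v_{a+1}}$. At level $j+1$, proceed as follows.

1. At most one label $u'$ satisfies $4z\in C_j(u')$, and it can be read from $z_1$. If there is one, ask whether $v_{a+2^j}=u'$. This decides between the two cases, and in Case I it reveals $u$.
2. Compute a rational approximation $w$ of $A(z)$, with error below $1/4$. Use the affine formula in Case I. Use a recursive call with starting label $v_a$ in Case II.
3. At most one label $v'$ satisfies $w\in Z_j(v')$. If there is one, ask whether $v_{a+2^{j+1}}=v'$. A positive answer reveals $v$, so we can compute $W(w)$. Otherwise $w\notin Z_j(v)$ and $W(w)=w$.
4. In Case I, evaluate $B$ by a recursive call with starting label $u$. In Case II we have $w\notin[-1/4,1/4]^2$, and we use (4).
5. Apply $X$.

Each level asks at most two questions and makes one recursive call. The map $U_j^v$ is evaluated directly from its definition, as a composition of $O(s)$ explicit maps. All maps involved are $2^{O(s^3)}$-Lipschitz, so $O(s^3)$ additional bits of precision per level suffice. This proves property 4. ∎

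### A.3 Proof of Theorem 1: hardness

**Lemma 1.** *There is an absolute constant $c$ with the following property. Let $F:\mathbb R^2\to\mathbb R^2$ be $C^2$, with $|F(y)-y|\le20$ and $\|DF\|,\|D^2F\|\le\Lambda$, where $\Lambda\ge1$. For $K\ge c\Lambda$, the game*

$$f(x,y)=\tfrac12|x-y+F(y)|^2,\qquad g(x,y)=-\tfrac12|y-x|^2 \tag{5}$$

*satisfies Assumption 1. It has $\sigma_{\min}(J(x,y))\ge1/K$ wherever $\|DF(y)^{-1}\|\le\Lambda$. Moreover, $|F(y)|\le2|\omega(x,y)|$.*

*Proof.* We have $\nabla^2_{xx}f=-\nabla^2_{yy}g=I$ and $\omega=(x-y+F(y),\,y-x)$. Up to fixed invertible linear maps of the domain and the range, $\omega$ is $(\xi,y)\mapsto(\xi,F(y))$. This gives the bounds on $J$. Also $|\omega(0)|\le20$, and

$$\langle\omega(z),z\rangle=|x|^2+|y|^2-\langle x,y\rangle+\langle F(y)-y,x\rangle\ge\tfrac12|z|^2-20|z|.$$

Finally, $F(y)$ is the sum of the two blocks of $\omega$. ∎

Choose a power of two $K=2^{O((k+\ell)^3)}$, at least 256, so that (5) is $K$-regular for the map $F$ of every line. Three evaluations of $F$ to polynomially many bits give $\omega$ and, by finite differences, $J$ to within $h^2$ at a grid point. So circuits that answer the two kinds of question yield circuits $\tilde\omega,\tilde J$ of polynomial size. We clock the algorithm so that it halts whatever answers it receives.

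**Answering the questions.** Take an instance of Unique-EOPL, and let $T=2^k$. Call a string $u$

- *terminal* if it is a solution of type (U0) or (U1);
- *ordinary* if $\mathsf S(u)\ne u$, $\mathsf P(\mathsf S(u))=u$ and $\mathsf V(\mathsf S(u))>\mathsf V(u)$.

Every other string is fixed by both $\mathsf S$ and $\mathsf P$. Hence $0$, and the successor of any ordinary string, is ordinary or terminal.

*Accept* the pair $(t,u)$ if $u$ is terminal and $\mathsf V(u)\le t$, or if $u$ is ordinary and $\mathsf V(u)\le t<\mathsf V(\mathsf S(u))$. Answer "is $v_t=u$?" by this test. The next label after an accepted pair $(t,u)$ is $\mathsf S(u)$ if $u$ is ordinary and $t+1=\mathsf V(\mathsf S(u))$, and is $u$ otherwise. The initial label is the string $0$. We number the strings and add labels that are never accepted, enlarging $\ell$ so that $M>12k+7$.

These answers have three properties.

- The initial pair is accepted, and so is the pair following any accepted pair.
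- A label accepted at time $T$ is terminal.
- Two different labels accepted at the same time give a solution. Either one is terminal, or both are ordinary and, in some order, satisfy (U3).

**Recovering a solution.** Take any solution of the resulting Invertible-Nash input. Rerun the circuits at its one or two grid points, and record all questions and answers. If the solution is a point $(x,y)$ of type (E), also ask whether $v_T$ is the integer nearest to $16^kMy_1$. At most $6(2k+1)+1=12k+7$ questions are recorded. Count the initial pair, and the pairs returned as next labels, as recorded accepted pairs.

If two different labels are recorded as accepted at one time, we are done. Otherwise, define a line as follows. At a time with a recorded accepted label, use that label. At any other time, use a label that was not rejected in the record, which exists because $M>12k+7$.

Every recorded answer is truthful for this line. So the circuit values at the given points are within $h^2$ of those of a $K$-regular game, and they do not form a certificate. The solution therefore has type (E).

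By Lemma 1, the map $F$ of this line satisfies $|F(y)|\le1$. By Theorem 3, the integer nearest to $16^kMy_1$ is the last label of the line. We asked about this label and the answer was truthful, so it was accepted at time $T$. It is therefore terminal, and solves the instance.

**Preserving the promise.** Suppose that the instance has no violations, and let $u\ne0$ be ordinary or terminal. There is no (U2), so $\mathsf S(\mathsf P(u))=u$. This forces $\mathsf P(u)\ne u$, since $u$ is not fixed by both circuits. There is no (U1), so $\mathsf P(u)$ is ordinary and has smaller potential.

By induction, $u$ is reached from $0$ through ordinary strings. All ordinary and terminal strings thus lie on one path, and exactly one label is accepted at each time. The answers describe a genuine line, and the input represents a $K$-regular game. ∎

### A.4 Proof of Theorem 1: membership

Whenever we use an inequality whose failure is a certificate of type (V0) or (V1), we test it, and stop with the certificate if it fails. Each procedure below makes polynomially many such tests.

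Triangulate the box by the hyperplanes $z_i\in h\mathbb Z$ and $z_i-z_j\in h\mathbb Z$. Each simplex has diameter $\sqrt d\,h$. Its vertices form a chain that takes one step of length $h$ in each coordinate direction. Let $\bar\omega$ be the continuous, piecewise affine interpolation of $\tilde\omega$. It can be evaluated exactly at rational points in polynomial time.

If $w$ is a vertex of a simplex containing $z$, the inequalities in (V0) give

$$|\tilde\omega(w)-\bar\omega(z)|\le3K\sqrt d\,h\le K^2h. \tag{6}$$

**Lemma 2.** *Let $w$ be a grid point, and let $z,z'$ be rational points of the box within $K^4h$ of $w$. Either*

$$|\bar\omega(z')-\bar\omega(z)-\tilde J(w)(z'-z)|\le\frac{|z'-z|}{4K}, \tag{7}$$

*or a certificate (V0) can be found in polynomial time.*

*Proof.* Let $\Delta$ be a simplex that meets this ball, and let $L_\Delta$ be the linear part of $\bar\omega$ on it. The vertices of $\Delta$ are within $2K^4h$ of $w$. Each column of $L_\Delta$ is a difference quotient along an edge. By (V0), it differs from the corresponding column of $\tilde J(w)$ by at most $2Kh+4K^5h\le5K^{-2}$. Hence

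$$\|L_\Delta-\tilde J(w)\|\le5\sqrt d\,K^{-2}\le\frac1{4K}. \tag{8}$$

If (7) fails on a segment, it fails on one of its halves. Bisect until the length is at most $h$. The triangulation cuts the remaining segment into $O(d^2)$ pieces, and (7) fails on one of them. The simplex containing that piece violates (8), which gives the certificate. ∎

**Lemma 3.** *From rational points $z\ne z'$ with $\bar\omega(z)=\bar\omega(z')$, a certificate can be found in polynomial time.*

*Proof.* Let $w,w'$ be vertices of simplices containing $z,z'$. By (6), $|\tilde\omega(w)-\tilde\omega(w')|\le2K^2h$. If $|w-w'|>4K^3h$, this pair has type (V2). Otherwise Lemma 2 applies, and gives $|\tilde J(w)(z'-z)|\le|z'-z|/(4K)$. Then $w$ has type (V1). ∎

Put $T=8K^9$ and $b_t=(1-t/T)\,\tilde\omega(0)$ for $0\le t\le T$. Then $|b_t|\le2K$ and $|b_{t+1}-b_t|\le h/(4K)$.

**Lemma 4.** *Let $z$ be rational, with $|z|\le K^3/2$ and $\bar\omega(z)=b_t$. Let $t'=t\pm1$ lie in $[0,T]$. In polynomial time one can find either a certificate (V0) or (V1), or a rational $z'$ with $|z'|\le K^3/2$ and $\bar\omega(z')=b_{t'}$. The length of $z'$ is bounded by a fixed polynomial in the input size, independently of $z$.*

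*Proof.* Let $w$ be a vertex of a simplex containing $z$. Starting at $z_0=z$, iterate

$$z_{i+1}=z_i-\tilde J(w)^{-1}\big(\bar\omega(z_i)-b_{t'}\big).$$

Let $r_i=|\bar\omega(z_i)-b_{t'}|$. Then $|z_{i+1}-z_i|\le2Kr_i$, and (7) gives $r_{i+1}\le r_i/2$. By induction, all iterates stay within $4Kr_0\le h$ of $z$, so Lemma 2 continues to apply. Each iteration applies an affine map with rational coefficients of polynomial length. Polynomially many iterations can therefore be carried out exactly.

For any simplex $\Delta$, the $\ell_\infty$ distance from $b_{t'}$ to $\bar\omega(\Delta)$ is the value of a linear program of polynomial size. It is therefore either zero or at least $2^{-q}$, for a fixed polynomial $q$ in the input size. Iterate until $r_i<2^{-q}$, and take a simplex $\Delta$ containing $z_i$. Then $b_{t'}\in\bar\omega(\Delta)$.

By (8), $L_\Delta$ is invertible. Solving one linear system gives $z'\in\Delta$, with the stated bound on its length. If $|z'|>K^3/2$, then by (6) any vertex $w'$ of $\Delta$ has

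$$|\tilde\omega(w')|\le2K+1<|w'|/(2K),$$

which violates the coercivity inequality in (V0). ∎

**The reduction.** A *node* is a pair $(t,z)$ with $0\le t\le T$, $|z|\le K^3/2$ and $\bar\omega(z)=b_t$. Here $z$ is written in lowest terms, within the length bound of Lemma 4. Each node has a unique encoding, and $(0,0)$ is encoded by the zero string.

Set $\mathsf V(t,z)=t$. Let $\mathsf S$ and $\mathsf P$ apply Lemma 4 with $t'=t+1$ and $t'=t-1$, respectively. They leave the string unchanged if it is not a node, if $t'$ is out of range, or if a certificate is found. If $\mathsf S$ fixes the zero string, we already have a certificate.

Only nodes can occur in solutions. We go through the four types.

- **(U0).** If $t=T$, then $\bar\omega(z)=0$, and (6) gives a vertex of type (E). Otherwise, either one of the steps found a certificate, or $\mathsf P(\mathsf S(t,z))$ is a different node at time $t$. In the latter case Lemma 3 applies.
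- **(U1).** This cannot occur, since a successful step increases $t$.
- **(U2).** If $t=0$, Lemma 3 applies to $z$ and $0$. Otherwise, a step found a certificate, or we again have two nodes at time $t$.
- **(U3).** Potentials increase by exactly one, so the two nodes have the same time. Lemma 3 applies.

Thus Invertible-Nash is in UEOPL. Every violation yields a certificate, so an input that represents a regular game gives an instance without violations. Together with Appendix A.3, this proves Theorem 1. ∎

### A.5 Proof of Theorem 2

**Membership.** For PLS, use the nodes of Appendix A.4, with neighbour $\mathsf S$ and objective $t$. Give other strings objective $-1$ and neighbour $(0,0)$. A local maximum is a node at time $T$, or a node at which Lemma 4 finds a certificate. It yields (E), (V0) or (V1).

For PPAD, let $\Pi$ be the projection onto the ball of radius $K^3/2$. The map $z\mapsto\Pi(z-\bar\omega(z))$ sends the box to itself. It is computable to any precision in polynomial time and has an exponentially bounded Lipschitz constant. Finding a point that such a map moves by at most $h$ is in PPAD (Papadimitriou, 1994; Etessami & Yannakakis, 2010).

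Let $z$ be such a point, $z'$ its image, and $w$ a vertex of a simplex containing $z$. Then $\bar\omega(z)=z-z'-\lambda z'$ for some $\lambda\ge0$. If $\lambda=0$, then (6) shows that $w$ has type (E). If $\lambda>0$, then $|z'|=K^3/2$ and $\langle z',w\rangle\ge0$. So

$$\langle\tilde\omega(w),w\rangle\le(K^2+1)h\,|w|<|w|^2/(2K),$$

which is a certificate (V0). Hence the problem lies in PPAD ∩ PLS = CLS.

**Hardness: drawing the paths.** Take an instance of End-of-Potential-Line. Identify strings with $0,\dots,M-1$, and put $T=2^k$. Draw an edge $u\to\mathsf S(u)$ for each ordinary $u$. We may assume that $0$ is ordinary, since otherwise it is a solution.

The edges form disjoint paths, one of which starts at $0$. The last vertex of each path is terminal. If $u\ne0$ is the first vertex of a path, then either $u$ has type (U2) or $\mathsf P(u)$ has type (U1). Call the endpoints other than $0$ *loose ends*. Each gives a solution.

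Let $\tau(u)=4(M\mathsf V(u)+u+1)$. This function is injective and increases along edges, and $u$ can be read from $\tau(u)$. Put $N=8MT$, and use the coordinates $(s,r)=Ny$ on the plane.

To a maximal path $u_1\to\dots\to u_q$, associate the $C^2$ function

$$\eta(s)=u_i+(u_{i+1}-u_i)\,\theta(s-\tau(u_i)),\qquad\tau(u_i)\le s\le\tau(u_{i+1}).$$

For the path that starts at $0$, extend $\eta$ by zero to all smaller $s$. Define

$$\sigma(y)=\sum_\eta\theta(r-\eta(s)),$$

where the sum is over the functions defined at $s$.

Modulo 1, $\sigma$ is $C^2$ except on the segments $\{\tau(u)\}\times[u,u+1]$ at loose ends $u$. Away from these segments, $\partial\sigma/\partial y_2\ge0$, even where curves cross.

Moreover, $\sigma$ modulo 1 is computable in polynomial time, because at most two terms are not integers. One can come from the curve in motion at time $s$, whose edge is determined by $s$. The other can come from a curve resting at height $\lfloor r\rfloor$, which is found by inspecting that string and its predecessor.

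**Hardness: a periodic local diffeomorphism.** For $a\le1$, let

$$\Psi(a,b)=\big(a',\ b-2\operatorname{sgn}(b)\,\theta(a'+1)\big),\qquad a'=a-4\chi(2b).$$

If $|b|\le1/2$, then $a'\le-3$ and the sign term vanishes. So $\Psi$ is $C^2$. It is a composition of two shears, so $\det D\Psi=1$.

The image of $\Psi$ stays at distance at least $1/2$ from $(-2,0)$. Indeed, at a closer point we would have $|a'+2|<1/2$, so the second coordinate would equal $b$. Then $|b|<1/2$, which forces $a'\le-3$, a contradiction.

For $0\le a\le1$ and $|b|\ge1$, we have $\Psi(a,b)=(a,b-2\operatorname{sgn}b)$. Hence the restriction of $\Psi$ to $[0,1]\times[-3,3]$ extends to a $C^2$ map $\Psi_{\rm per}$ on $[0,1]\times\mathbb R$ with period 4 in $b$. It satisfies $\Psi_{\rm per}(a,b-2)=(a,b)$ for $|b|\le1$. Define

$$G(y)=\begin{cases}\Psi(y_1,\ y_2-2+4\sigma(y))&\text{if }y_1\le0,\\ \Psi_{\rm per}(y_1,\ y_2-2+4\sigma(y))&\text{if }y\in[0,1]\times[-1,1],\\ y&\text{otherwise.}\end{cases}$$

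For $y_1\le1/N$, only the straight initial curve is present. So the first formula agrees with the other two on the strip $0\le y_1\le1/N$. Near the other three sides of the rectangle, $\sigma$ is an integer and $G(y)=y$.

The second formula depends on $\sigma$ only modulo 1. Thus $G$ is $C^2$ away from the segments at loose ends, and there

$$\det DG\ge1,\qquad|G+(2,0)|\ge1/2 .$$

The determinant bound holds because the first two formulas give $\det DG=1+4\,\partial\sigma/\partial y_2$.

**Hardness: the game.** Let

$$\beta(y)=\sum_{u\text{ loose}}\chi(s-\tau(u))\,\chi\big(r-u-\tfrac12\big),\qquad F(y)=\beta(y)\,y+(1-\beta(y))\,G(y)+(2,0).$$

The supports of the summands have disjoint interiors, and $\beta=1$ near each exceptional segment. So $F$ is $C^2$ everywhere, with $|F(y)-y|\le20$. It is computable in polynomial time. Its first two derivatives are bounded by some $\Lambda=N^{O(1)}$.

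Outside the support of $\beta$, we have $|F|\ge1/2$ and

$$\|(DF)^{-1}\|=\|DF\|/\det DF\le\Lambda.$$

Represent the game (5), taking for $K$ a power of two at least $\max\{256,c\Lambda\}$. By Lemma 1, it satisfies Assumption 1, so there is no certificate (V0). By the same lemma, any output $(x,y)$ of type (E) or (V1) has $y$ in the support of $\beta$.

Then $|Ny_1-\tau(u)|\le2$ for a loose end $u$. There are at most two candidates for $u$, and testing them gives a solution of the instance. ∎
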